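\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\gw}{\mathsf{w}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Stable Recovery of Sparse Signals in Polynomial Time at Nearly the Measurement Rate of $l_p$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For small $p$, $l_p$-minimization recovers all $k$-sparse signals in $\R^n$ from $O(k+pk\log(n/k))$ measurements. The program is NP-hard in general, and the known efficient decoders with comparable guarantees use order $k\log(n/k)$ measurements. We show that almost all of the saving can be had in polynomial time. For each $p\in(0,1]$ we construct a matrix $\A$ with
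\[
m\le C\Big(p^{-2}k+p\log^5(2/p)\,k\log(2n/k)\Big)
\]
rows, and a decoder such that, for every signal $\x$ and every $\y=\A\x+\e$ with $\|\e\|_2\le\epsilon$,
\[
\|\x-\hat\x\|_p^p\le C\sigma_k(\x)_p^p+Ck^{1-\frac p2}\epsilon^p .
\]
Here $\sigma_k(\x)_p$ is the error of best $k$-term approximation and $C$ is an absolute constant. For fixed $p$ the decoder runs in polynomial time, with an exponent independent of $p$. By a lower bound of Foucart et al., the coefficient of $k\log(n/k)$ is optimal up to the factor $\log^5(2/p)$, even among decoders of unlimited complexity.
\end{abstract}

\section{Introduction}

Compressed sensing \cite{CanT05}, \cite{Don06} asks for a signal $\x\in\R^n$ given the data
\begin{equation}\label{e:model}
\y=\A\x+\e,
\end{equation}
where $\A\in\R^{m\times n}$ has far fewer rows than columns and $\|\e\|_2\le\epsilon$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\sigma_k(\x)_p$ denotes the minimum of $\|\x-\z\|_p$ over $k$-sparse $\z$. A much studied decoder is $l_p$-minimization with $p\in(0,1]$:
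\begin{equation}\label{e:lp}
\min_{\z\in\R^n}\|\z\|_p\quad\text{subject to}\quad\|\y-\A\z\|_2\le\epsilon .
\end{equation}

Its usual analysis relies on the restricted isometry constant $\delta_{2k}$, the least $\delta$ for which $\big|\|\A\z\|_2^2-\|\z\|_2^2\big|\le\delta\|\z\|_2^2$ holds on all $2k$-sparse vectors. For $p=1$ the sharp condition is $\delta_{2k}<\sqrt2/2$ \cite{CaiZ14}, \cite{DavG09}. A smaller $p$ tolerates any $\delta_{2k}<1$ \cite{Sun12}, \cite{WuC13}. Wen, Li and Zhu \cite{WenLZ15} showed that, for $p$ up to a constant multiple of $1-\delta_{2k}$, a solution $\hat\x$ of \eqref{e:lp} satisfies
\begin{align}
\|\x-\hat\x\|_p^p&\le C_0\,\sigma_k(\x)_p^p+C_1k^{1-\frac p2}\epsilon^p,\label{e:pnorm}\\
\|\x-\hat\x\|_2^p&\le D_0\,k^{\frac p2-1}\sigma_k(\x)_p^p+D_1\epsilon^p,\label{e:2norm}
\end{align}
with constants depending on $p$ and $\delta_{2k}$. The sharp relation between $p$ and $\delta_{2k}$ was later found in \cite{ZhaL19}.

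A weaker condition on $\A$ is valuable because fewer measurements can meet it. Chartrand and Staneva \cite{ChaS08} proved that \eqref{e:lp} recovers all $k$-sparse signals from $O(k+pk\log(n/k))$ noiseless Gaussian measurements. Foucart, Pajor, Rauhut and Ullrich \cite[Theorem 2.7]{FouPRU10} proved a converse. If any matrix with $m<n$ rows and any decoder satisfy \eqref{e:pnorm} with $\epsilon=0$ for all $\x$, then
\begin{equation}\label{e:lower}
m\ge c\,pk\ln(en/k),
\end{equation}
where $c>0$ depends only on $C_0$.

However, \eqref{e:lp} is NP-hard in general when $p<1$ \cite{GeJY11}, and the analysis of reweighted least squares for $p<1$ in \cite{DauDFG10} is local. To our knowledge, the efficient schemes known to satisfy \eqref{e:pnorm} for all signals use order $k\log(n/k)$ measurements, however small $p$ is; see \cite{MorN16}. Smaller counts are known under other guarantees. Prony's method needs $2k$ measurements but is unstable \cite{FouR13}. Spatial coupling is optimal for signals drawn from a known distribution \cite{DonJM13}. Measurements can also be traded for a larger error constant if the matrix is redrawn for each signal \cite{PriW12}.

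This leaves a basic question about nonconvex recovery. Can an efficient algorithm obtain the saving that $l_p$-minimization promises, for all signals at once and with constants independent of the dimensions?

We show that it can, up to a power of $\log(2/p)$. Our decoder satisfies \eqref{e:pnorm} and \eqref{e:2norm} with absolute constants, and the coefficient of $k\log(n/k)$ in the number of measurements is $O(p\log^5(2/p))$. We do not remove this logarithmic factor or the additive term $p^{-2}k$. The matrix is designed together with the decoder, and we do not claim that it has the restricted isometry property. The running time grows too fast in $1/p$ for practical use.

The main step is a change of Euclidean structure that greatly reduces the Gaussian width of the set of sparse vectors, while still allowing the projections needed for recovery to be computed. Several ingredients have earlier sources. Weighted sums over the nodes of a tree were combined with model-based recovery in \cite{IndP11}, and geometrically decreasing powers are familiar from superposition codes \cite{JosB14}. The dyadic cutting of words is the logarithmic method of \cite{BenS80}. The iteration is projected gradient descent on a union of subspaces \cite{BarCDH10}, \cite{Blu11}. We also use expander matrices \cite{BerGIKS08} and Maurey's sampling argument \cite{Pis81}.

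Section \ref{s:main} states the results and Section \ref{s:proofs} proves them. Section \ref{s:con} lists what remains open. Two auxiliary lemmas are proved in the appendices.

\section{Main Results}\label{s:main}

\subsection{Preliminaries}

We write $\log$ for the base two logarithm. The letter $C$ denotes an absolute constant, which may change from line to line. The vector $\x_S$ agrees with $\x$ on $S$ and vanishes elsewhere.

Our decoders are deterministic once the matrix has been drawn. They receive $\y$ and a tolerance $\zeta>0$, and they do not need to know the noise level. We say that a decoder has \emph{complexity} $\Gamma$ if it performs at most
\[
\Gamma n^{C}\log(2+\|\y\|_2/\zeta)
\]
arithmetic operations and comparisons, and solves at most one linear program and one convex quadratic program, each of size at most $\Gamma n^C$. Finite precision is discussed in Remark \ref{r:bits}.

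We state the result for arbitrary $n$ and $k$ first, and then the special case from which it is derived.

\subsection{General Case}

The following theorem and its corollaries are proved in Section \ref{s:general}.

\begin{theorem}\label{t:main}
Let $p\in(0,1]$ and $1\le k\le n$. There is a random matrix $\A\in\R^{m\times n}$ with
\begin{equation}\label{e:m}
m\le C\Big(p^{-2}k+p\log^5(2/p)\,k\log(2n/k)\Big)
\end{equation}
and a decoder of complexity $2^{C/p^5}$ for which the following holds with probability at least $0.9$. The columns of $\A$ have norm at most one, and for all $\x$ and $\e$ in \eqref{e:model} the decoder returns a $2k$-sparse vector $\hat\x$ with
\begin{equation}\label{e:main}
\|\x-\hat\x\|_2\le C\,2^{1/p}\Big(\frac{\sigma_k(\x)_1}{\sqrt k}+\|\e\|_2+\zeta\Big).
\end{equation}
\end{theorem}

The factor $2^{1/p}$ becomes a constant when $p$th powers are taken. This gives the guarantees of $l_p$-minimization.

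\begin{corollary}\label{c:lp}
For each $p\in(0,1]$ there are a matrix satisfying \eqref{e:m}, with columns of norm at most one, and a decoder of complexity $2^{C/p^5}$ with the following property. If $\|\e\|_2\le\epsilon$ and $\zeta=\epsilon>0$, then \eqref{e:pnorm} and \eqref{e:2norm} hold for every $\x\in\R^n$, and $C_0,C_1,D_0,D_1$ are absolute constants.
\end{corollary}

For noiseless measurements of a sparse signal, the decoder finds the global minimizer of the nonconvex program.

\begin{corollary}\label{c:min}
For the matrix of Corollary \ref{c:lp}, every $k$-sparse $\x$ is the unique solution of \eqref{e:lp} with $\y=\A\x$ and $\epsilon=0$. The decoder returns it to within $C2^{1/p}\zeta$ in the $2$-norm.
\end{corollary}

\begin{remark}
Fix $p$ and let $n/k\to\infty$. By \eqref{e:lower} and Corollary \ref{c:lp}, the smallest coefficient of $k\log(n/k)$ at which polynomial time decoders achieve \eqref{e:pnorm}, with these absolute constants, lies between $cp$ and $Cp\log^5(2/p)$. In particular, it tends to zero with $p$. In contrast, for even $k$, $l_1$-minimization needs $m\ge k\ln(n/2k)/(2\ln9)$ to recover all $k$-sparse vectors, whatever the matrix \cite[Lemma 2.4]{FouPRU10}.
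\end{remark}

\subsection{Special Case: $n=bk$}

For an integer $\lambda\ge3$, put
\begin{equation}\label{e:par}
L=2^\lambda,\qquad T=L^2,\qquad r=2T,\qquad Q=2^r,\qquad b=Q^L=2^{2L^3}.
\end{equation}
The next theorem is proved in Section \ref{s:special}.

\begin{theorem}\label{t:core}
Let $n=bk$. There is a random matrix $\A_0\in\R^{m_0\times n}$ with
\[
m_0\le CL^2\lambda^3k
\]
and a decoder of complexity $2^{CL^5}$, using no linear or quadratic programs, for which the following holds with probability at least $0.99$. The columns of $\A_0$ have norm at most one, and for every $\y$ and every $k$-sparse $\x$,
\[
\|\x-\hat\x\|_2\le K_0\big(\|\y-\A_0\x\|_2+\zeta\big),\qquad K_0=2^{CL\lambda^2}.
\]
\end{theorem}

Since $k\log(n/k)=2L^3k$ here, the saving is a factor of order $L/\lambda^3$.

\section{Proofs}\label{s:proofs}

By a cone we mean a set closed under multiplication by real scalars. Its Gaussian width is
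\[
\gw(\mathcal C)=\mathbb E\sup\{\langle \boldsymbol g,\bu\rangle:\bu\in\mathcal C,\ \|\bu\|_2\le1\},
\]
where $\boldsymbol g$ is a standard Gaussian vector. A subspace of dimension $d$ has width at most $\sqrt d$. Gaussian concentration gives
\begin{equation}\label{e:union}
\gw(\mathcal C_1\cup\dots\cup\mathcal C_M)\le\max_j\gw(\mathcal C_j)+\sqrt{2\ln M}.
\end{equation}

We use two known results. Lemma \ref{l:gordon} is Gordon's theorem \cite{Gor88} combined with Gaussian concentration. Lemma \ref{l:exp} is the robust null space property of expanders \cite{BerGIKS08}, \cite[Section 13.3]{FouR13}.

\begin{lemma}\label{l:gordon}
Let $\mathcal C$ be a cone, and let $\G$ have $m$ rows and independent $N(0,1/m)$ entries. For $\tau>0$, with probability at least $1-2e^{-\tau^2/2}$,
\[
\big|\|\G\bu\|_2-\|\bu\|_2\big|\le\frac{\gw(\mathcal C)+\tau+1}{\sqrt m}\|\bu\|_2\quad\text{for all }\bu\in\mathcal C.
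\]
\end{lemma}

\begin{lemma}\label{l:exp}
Let $\bH$ be a zero-one matrix with $D$ ones in each column. Suppose that for every $j\le2s$, the supports of any $j$ columns cover at least $\frac78Dj$ rows. Then for all $\h$ and all $|S|\le s$,
\[
2\|\h_S\|_1\le\|\h_{S^c}\|_1+\frac4D\|\bH\h\|_1 .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{t:core}}\label{s:special}

We arrange the coordinates as the leaves of a forest, and at each node we record a short summary of the entries below it. If few entries below a node are nonzero, its summary dominates all deeper ones, so the exact positions of these entries contribute little to the width. Nodes above many nonzero entries are rare enough for their summaries to be treated as free parameters.

The summaries are built from the next two lemmas, which are proved in Appendices \ref{s:poly} and \ref{s:sig}. Tensors carry the Euclidean norm of their entries.

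\begin{lemma}\label{l:poly}
If a cone $\mathcal C$ is the image of a polynomial map in $h$ real variables of degree at most $g$, then $\gw(\mathcal C)^2\le Ch\log(2g)$.
\end{lemma}

\begin{lemma}\label{l:sig}
Let $\ell\ge1$. For the words $\alpha\in\{1,\dots,Q\}^\ell$, draw $\xi_\alpha$ independently and uniformly from the unit ball of $\R^r$. With probability at least $1-2^{2-r\ell}$, every $T$-sparse family of real numbers $(a_\alpha)$ satisfies
\begin{equation}\label{e:sig}
\sum_\alpha a_\alpha^2\le\kappa_\ell^2\Big\|\sum_\alpha a_\alpha\,\xi_\alpha\otimes\xi_\alpha\Big\|_2^2,
\qquad \kappa_\ell=2^{104\lambda(\lambda+\ell)}.
\end{equation}
\end{lemma}

Fix such vectors for $\ell=1,2,4,\dots,L$.

\emph{The forest.} Take $k$ complete $Q$-ary trees of depth $L$, and identify the $n=bk$ coordinates with their leaves. Write $d(v)$ for the depth of a node $v$, and $i\succeq v$ if $i$ equals $v$ or is a descendant of $v$. The path to a leaf $i$ is a word of length $L$. Let $i(d,d']$ be its subword in positions $d+1,\dots,d'$. Given a set $S$ of leaves, the \emph{load} of $v$ is $t_v=|\{i\in S:i\succeq v\}|$.

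Let $\ell_0=L$, and for $0<d<L$ let $\ell_d$ be the largest power of two dividing $d$. Put
\[
c_d=\ell_d^2\le T,\qquad \nu=r\lambda^2 .
\]
For a leaf $i$, define tensors by $F_L(i)=1$ and
\begin{equation}\label{e:F}
F_d(i)=\xi_\alpha\otimes\xi_\alpha\otimes F_{d+\ell_d}(i),\qquad \alpha=i(d,d+\ell_d].
\end{equation}
The subword lengths at least double at each step of this recursion. Hence $F_d(i)$ has at most $\lambda$ factors of the form $\xi\otimes\xi$, and $\|F_d(i)\|_2\le1$. For $\x\in\R^n$ let
\[
X_v=\sum_{i\succeq v}x_iF_{d(v)}(i).
\]

\emph{The transform.} Let $\mathcal T_{d,j}$ be the cone of linear combinations of $j$ tensors of the form \eqref{e:F}, where the vectors $\xi$ now range freely over $\R^r$. It is a polynomial image in at most $j(\lambda r+1)$ variables of degree at most $2\lambda+1$. By Lemma \ref{l:poly}, $\gw(\mathcal T_{d,j})^2\le Cj\nu$.

For $d<L$, let $\G_d$ be a Gaussian matrix as in Lemma \ref{l:gordon} with $C'c_d\nu$ rows, where $C'$ is a large absolute integer. Apply that lemma with $\tau=\sqrt\nu$ to $\mathcal T_{d,c_d}$ and $\mathcal T_{d,T}$. Except with probability $4Le^{-\nu/2}$, for all $d<L$,
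\begin{equation}\label{e:Gd}
\tfrac12\|X\|_2\le\|\G_dX\|_2\le2\|X\|_2\ \text{ on }\mathcal T_{d,c_d},\qquad
\|\G_dX\|_2\le2\sqrt T\|X\|_2\ \text{ on }\mathcal T_{d,T}.
\end{equation}
Fix such matrices and let $\G_L=1$. Define weights by
\[
\omega_0=1,\qquad\omega_{d+1}=\frac{\omega_d}{8T\kappa_{\ell_d}} .
\]
Since $\sum_{d<L}\ell_d=L+\lambda L/2$, we have
\begin{equation}\label{e:omega}
\omega_L^{-1}\le2^{CL\lambda^2}.
\end{equation}
Let $\Phi$ be the linear map with one block of coordinates for each node,
\[
(\Phi\x)_v=\omega_{d(v)}\G_{d(v)}X_v .
\]
Its block at a leaf $i$ is $\omega_Lx_i$. By \eqref{e:Gd}, its columns have norm at most $2\sum_d\omega_d\le4$.

\begin{lemma}\label{l:decay}
Let $\supp(\x)\subset S$ and $\bu=\Phi\x$. If $v$ has depth $d<L$ and load $t_v\le c_d$, then for every $j\ge0$,
\[
\sum_{v'\succeq v,\ d(v')=d+j}\|\bu_{v'}\|_2^2\le4^{-j}\|\bu_v\|_2^2 .
\]
\end{lemma}

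{\em Proof}. First consider any node $a$ of depth $f<L$ with load at most $T$, and put $f'=f+\ell_f$. Index the descendants $a'$ of $a$ at depth $f'$ by the words $\alpha(a')$ leading to them from $a$. By \eqref{e:F},
\[
X_a=\sum_{a'}\xi_{\alpha(a')}\otimes\xi_{\alpha(a')}\otimes X_{a'} .
\]
At most $T$ of the $X_{a'}$ are nonzero. Applying \eqref{e:sig} to each of their coordinates gives
\[
\sum_{a'}\|X_{a'}\|_2^2\le\kappa_{\ell_f}^2\|X_a\|_2^2 .
\]

If $f<g<f'$, then $\ell_g<\ell_f$, so $\ell_g$ divides both $g$ and $f'$, and $g+\ell_g\le f'$. Thus the recursion \eqref{e:F} started at $f+1$ passes through $f'$. It follows that $F_{f+1}(i)$ is the tensor product of $F_{f'}(i)$ with a tensor of norm at most one that depends only on $i(f+1,f']$. For each child $a''$ of $a$ we therefore have $\|X_{a''}\|_2\le\sum_{a'\succeq a''}\|X_{a'}\|_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:step}
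\sum_{a''}\|X_{a''}\|_2^2\le T\kappa_{\ell_f}^2\|X_a\|_2^2 .
\end{equation}

All descendants of $v$ have load at most $T$. For $j\ge1$, apply \eqref{e:step} at $j$ successive depths and use \eqref{e:Gd}. The sum in the lemma is at most
\[
4T(64T)^{-j}\omega_d^2\|X_v\|_2^2\le16T(64T)^{-j}\|\bu_v\|_2^2\le4^{-j}\|\bu_v\|_2^2 .
\]
The case $j=0$ is trivial. \ \ $\Box$

\emph{The model.} Call a set of nodes \emph{closed} if it contains all ancestors of its members. A \emph{pattern} is a pair $(U,S)$, where $U$ is a closed set of non-leaf nodes and $S$ is a set of leaves. It defines the subspace
\[
V(U,S)=\{\bu:\ \text{there is }\x\text{ with }\supp(\x)\subset S\text{ and }\bu_v=(\Phi\x)_v\text{ for all }v\notin U\}
\]
and has
\[
\text{cost}(U,S)=2(\lambda+1)|S|+\sum_{v\in U}c_{d(v)} .
\]
The \emph{frontier} of $U$ consists of the nodes outside $U$ that are roots or have their parent in $U$. A pattern is \emph{reduced} if $t_v\le c_{d(v)}$ at every non-leaf frontier node. Let $\mathcal R_t$ be the union of the subspaces $V(U,S)$ over all reduced patterns of cost at most $t$.

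\begin{lemma}\label{l:reduce}
Every pattern of cost at most $t$ satisfies $V(U,S)\subset\mathcal R_{2t}$.
\end{lemma}

{\em Proof}. While some non-leaf frontier node has $t_v>c_{d(v)}$, add it to $U$. This enlarges $V(U,S)$ and ends at a reduced pattern. The added cost is
\[
\sum_{i\in S}\ \sum_{v\text{ added},\ i\succeq v}\frac{c_{d(v)}}{t_v},
\]
so it suffices to bound each inner sum by $2(\lambda+1)$.

The added ancestors of $i$ have consecutive depths and nonincreasing loads. Fix $0\le j<\lambda$ and consider those with $4^j\le t_v<4^{j+1}$. Their depths are consecutive and satisfy $\ell_d<2^{j+1}$, so they lie strictly between two successive multiples of $2^{j+1}$. Such an interval contains $2^{j-h}$ depths with $\ell_d=2^h$, for $0\le h\le j$. These nodes therefore contribute at most
\[
4^{-j}\sum_{h=0}^j2^{j-h}4^h<2 .
\]
The nodes with $t_v\ge4^\lambda=L^2$ contribute at most $L^{-2}\sum_{d<L}c_d<2$. Summing over these $\lambda+1$ classes proves the bound. \ \ $\Box$

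\begin{lemma}\label{l:width}
For every integer $t\ge k$, $\gw(\mathcal R_t)^2\le Ct\nu$.
\end{lemma}

{\em Proof}. We first count closed sets with at most $q$ nodes, where $q\ge k$. List which roots belong to the set, and then, in breadth-first order, which children of each member belong to it. This encodes the set by a binary string of length $(Q+1)q$ with at most $q$ ones. There are thus at most $(e(Q+1))^q$ such sets.

Let $\bu\in V(U,S)$ with $\|\bu\|_2\le1$, where $(U,S)$ is reduced and has cost at most $t$. Let $\x$ be as in the definition of $V(U,S)$. Write
\[
\bu=\bu^U+\sum_{j=0}^L\bu^{(j)},
\]
where $\bu^U$ is the restriction to $U$ and $\bu^{(j)}$ is the restriction to the nodes $j$ levels below the frontier. Applying Lemma \ref{l:decay} at each non-leaf frontier node gives $\|\bu^{(j)}\|_2\le2^{-j}$.

The vector $\bu^U$ lies in one of at most $(e(Q+1))^t$ coordinate subspaces of dimension at most $C't\nu$. By \eqref{e:union} and $\log Q=r\le\nu$, their union has width at most $C\sqrt{t\nu}$.

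Now fix $j$. For $i\in S$, let $v_i$ be the node on the path to $i$ that is $j$ levels below the frontier, if there is one. These nodes lie in a closed set of size at most $|U|+(j+1)|S|\le(j+1)t$. Hence the multiset $\{v_i\}$ has at most $(4e(Q+1))^{(j+1)t}$ possible values. The vector $\bu^{(j)}$ is the sum over $i$ of the vectors $x_i\omega_{d(v_i)}\G_{d(v_i)}F_{d(v_i)}(i)$, each placed in the block $v_i$.

For a fixed multiset, regard the $x_i$ and all the vectors $\xi$ in this sum as free variables. This is a polynomial map in at most $t(\lambda r+1)$ variables of degree at most $2\lambda+1$, and its image is a cone. By Lemma \ref{l:poly} and \eqref{e:union}, $\bu^{(j)}$ lies in a fixed cone of width at most $C\sqrt{(j+1)t\nu}$. Altogether,
\[
\gw(\mathcal R_t)\le C\sqrt{t\nu}\Big(1+\sum_{j\ge0}2^{-j}\sqrt{j+1}\Big)\le C\sqrt{t\nu}.\qquad\Box
\]

\begin{lemma}\label{l:proj}
A nearest point of $\mathcal R_t$ to a given vector can be found in $2^{CL^5}(k+t)^C$ arithmetic operations and comparisons.
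\end{lemma}

{\em Proof}. For a node $v$ and an integer $0\le j\le t$, let $f(v,j)$ be the least squared error on the subtree of $v$ that is attainable with cost at most $j$ in that subtree, given that all proper ancestors of $v$ are in $U$. There are two possibilities.

If $v$ is a frontier node, we enumerate the sets of at most $c_{d(v)}$ leaves below $v$ that fit the budget, and solve a least squares problem for each. At a leaf the only choices are $\emptyset$ and $\{v\}$. There are at most $(b+1)^T\le2^{CL^5}$ sets.

If $v\in U$, its block is fitted exactly, and the remaining budget $j-c_{d(v)}$ is divided among its children. The best division follows from the children's tables by the knapsack recursion.

We fill in the tables from the leaves upward, and finally divide the budget $t$ among the $k$ roots in the same way. \ \ $\Box$

{\em Proof of Theorem \ref{t:core}}. Put $t=4(\lambda+1)k$. By Lemma \ref{l:reduce}, $\Phi\x\in\mathcal R_t$ for every $k$-sparse $\x$. Let $\G$ be a Gaussian matrix with $m_0=Ct\nu\le CL^2\lambda^3k$ rows. By Lemmas \ref{l:gordon} and \ref{l:width}, except with probability $2e^{-\nu/2}$,
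\begin{equation}\label{e:RIP}
\big|\|\G\bu\|_2^2-\|\bu\|_2^2\big|\le\tfrac14\|\bu\|_2^2\quad\text{for all }\bu\in\mathcal R_{6t}.
\end{equation}
The failure probabilities of \eqref{e:sig}, \eqref{e:Gd} and \eqref{e:RIP} sum to less than $0.01$. Set $\A_0=\frac15\G\Phi$. Its columns have norm at most one.

The decoder starts from $\bu^0=0$ and takes $\bu^{j+1}$ to be a nearest point of $\mathcal R_t$ to
\[
\z^j=\bu^j+\G^{\top}(5\y-\G\bu^j).
\]
Let $\x$ be $k$-sparse, and put $\bu=\Phi\x$, $\e=\y-\A_0\x$ and $\h^j=\bu^j-\bu$. From $\|\bu^{j+1}-\z^j\|_2\le\|\bu-\z^j\|_2$ we get
\[
\|\h^{j+1}\|_2^2\le2\langle\z^j-\bu,\h^{j+1}\rangle
=2\langle(\boldsymbol I-\G^{\top}\G)\h^j,\h^{j+1}\rangle+10\langle\e,\G\h^{j+1}\rangle .
\]
The union of the patterns of $\bu$, $\bu^j$ and $\bu^{j+1}$ has cost at most $3t$. By Lemma \ref{l:reduce}, the vectors $\h^j$ and $\h^{j+1}$ lie in a common subspace on which \eqref{e:RIP} holds. Therefore
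\[
\|\h^{j+1}\|_2\le\tfrac12\|\h^j\|_2+12\|\e\|_2 .
\]
Also $\|\h^0\|_2\le2\|\G\bu\|_2\le10(\|\y\|_2+\|\e\|_2)$. After $j=\lceil\log(2+\|\y\|_2/\zeta)\rceil$ steps we thus have $\|\h^j\|_2\le C(\|\e\|_2+\zeta)$.

The decoder outputs the leaf blocks of $\bu^j$, divided by $\omega_L$. The error bound follows from \eqref{e:omega}, and the complexity from Lemma \ref{l:proj}. \ \ $\Box$

\subsection{Proof of Theorem \ref{t:main} and Corollaries \ref{c:lp} and \ref{c:min}}\label{s:general}

We first pass from $n=bk$ to arbitrary $n$ for sparse signals. We use the elementary fact that keeping the $s$ largest entries of a vector at most doubles its Euclidean distance to an $s$-sparse vector.

\begin{lemma}\label{l:sparse}
Let $1\le s\le n$, and let $\lambda$ and $L$ be as in \eqref{e:par}. There is a random matrix $\A$ with at most
\begin{equation}\label{e:rows}
C\Big(L^2\lambda^3s+\frac{\lambda^3}{L}\,s\log(2n/s)\Big)
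\end{equation}
rows and a decoder of complexity $2^{CL^5}$ for which the following holds with probability at least $0.9$. The columns of $\A$ have norm at most one, the output $\hat\x$ is $s$-sparse, and for every $\y$ and every $s$-sparse $\x$,
\[
\|\x-\hat\x\|_2\le2^{CL\lambda^2}\big(\|\y-\A\x\|_2+\zeta\big).
\]
\end{lemma}

{\em Proof}. Let $D=16\lceil\log(2n/s)/\log b\rceil+16$. Let $\bH_1,\dots,\bH_D$ be $bs\times n$ matrices in which each column has a single one, in an independent uniformly random row. Stack them to form $\bH$.

We check the hypothesis of Lemma \ref{l:exp}. Fix $j\le2s$ columns and reveal their $Dj$ ones in turn. Each falls in a row already used with conditional probability at most $j/(bs)$. So the probability that some $j$ columns have more than $Dj/8$ repetitions is at most
\[
\binom nj2^{Dj}\Big(\frac j{bs}\Big)^{Dj/8}
\le\Big[\frac{en}{2s}\Big(\frac{512}b\Big)^{D/8}\Big]^j
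\le\Big[\frac{en}{2s}\,b^{-D/16}\Big]^j\le b^{-j}.
\]
The sum over $j$ is less than $0.01$.

Let $\A_0$ be the matrix of Theorem \ref{t:core} for sparsity $s$. If $s\ge L$, put $s'=\lfloor s/L\rfloor$ and let $\B$ be a scaled Gaussian matrix with $Cs'\log(2n/s')$ rows. With probability at least $0.99$ it satisfies $\frac12\|\h\|_2\le\|\B\h\|_2\le\|\h\|_2$ on $s'$-sparse vectors \cite[Chapter 9]{FouR13}. If $s<L$, we omit $\B$.

Let $\A$ be one half of the stack of $D^{-1/2}\A_0\bH_1,\dots,D^{-1/2}\A_0\bH_D$ and $\B$. Its columns have norm at most one. Since $\log b=2L^3$, its number of rows is bounded by \eqref{e:rows}.

Let $\x$ be $s$-sparse with support $S$, let $\e=\y-\A\x$, and put $E=\|\e\|_2+\zeta$. Denote the parts of $\y$ by $\y_1,\dots,\y_D,\y_B$, and those of $\e$ likewise. The decoder has three steps.

First, each $\bH_j\x$ is $s$-sparse. Apply Theorem \ref{t:core} to $2\sqrt D\,\y_j$ and keep the $s$ largest entries of the output. The result $\z_j$ satisfies
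\[
\|\z_j-\bH_j\x\|_1\le2\sqrt{2s}\,K_0\big(2\sqrt D\|\e_j\|_2+\zeta\big).
\]
For the stacked vector $\z$, the Cauchy--Schwarz inequality gives $\eta:=\|\z-\bH\x\|_1\le CK_0D\sqrt s\,E$.

Second, let $\x'$ minimize $\|\x'\|_1+\frac4D\|\bH\x'-\z\|_1$, which is a linear program. Put $\h=\x'-\x$. Comparing the objective at $\x'$ and at $\x$ gives
\[
\|\h_{S^c}\|_1+\frac4D\|\bH\h\|_1\le\|\h_S\|_1+\frac{8\eta}D .
\]
By Lemma \ref{l:exp}, the left side is at least $2\|\h_S\|_1$. Hence $\|\h_S\|_1\le8\eta/D$ and
\begin{equation}\label{e:l1}
\|\x'-\x\|_1\le24\eta/D\le CK_0\sqrt s\,E .
\end{equation}

Third, we convert \eqref{e:l1} into a Euclidean bound. If $s<L$, set $\x''=\x'$, so that $\|\x''-\x\|_2\le CK_0\sqrt L\,E$. Suppose $s\ge L$. Split an arbitrary $\h$ into blocks of $s'$ entries in order of decreasing magnitude. The Euclidean norms of all blocks but the first sum to at most $\|\h\|_1/\sqrt{s'}$, and so
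\begin{equation}\label{e:kashin}
\|\h\|_2\le2\|\B\h\|_2+3\|\h\|_1/\sqrt{s'} .
\end{equation}
Let $\x''$ minimize
\[
J(\x'')=\|\B\x''-2\y_B\|_2^2+\|\x''-\x'\|_1^2/s',
\]
which is a convex quadratic program. Since $J(\x'')\le J(\x)$, \eqref{e:kashin} and \eqref{e:l1} give
\[
\|\x''-\x\|_2\le10\sqrt{J(\x)}\le CK_0\sqrt L\,E .
\]
In both cases the decoder outputs the $s$ largest entries of $\x''$. \ \ $\Box$

{\em Proof of Theorem \ref{t:main}}. If $2k>n$, take $\A=\boldsymbol I$ and $\hat\x=\y$. Otherwise apply Lemma \ref{l:sparse} with $s=2k$, and write its error factor as $K=2^{C_2L\lambda^2}$. Choose the largest $\lambda\ge3$ with $C_22^\lambda\lambda^2\le1/p$, or $\lambda=3$ if there is none. Then
\[
K\le C2^{1/p},\qquad L\lambda^2\le C/p,\qquad \lambda\le C\log(2/p),\qquad 1/L\le Cp\lambda^2 .
\]
Thus \eqref{e:rows} gives \eqref{e:m}, and the complexity is at most $2^{C/p^5}$.

It remains to treat signals that are not sparse. Let $S$ index the $k$ largest entries of $\x$, and suppose $\sigma=\|\x_{S^c}\|_1>0$. Draw $k$ independent indices from $S^c$, choosing $i$ with probability $|x_i|/\sigma$. Let $\z$ be the sum of the corresponding coordinate vectors, each multiplied by $\operatorname{sgn}(x_i)\sigma/k$. Then $\mathbb E\z=\x_{S^c}$, and because the columns of $\A$ have norm at most one,
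\[
\mathbb E\big(\|\z-\x_{S^c}\|_2^2+\|\A(\z-\x_{S^c})\|_2^2\big)\le2\sigma^2/k .
\]
For some outcome, the $2k$-sparse vector $\x^\circ=\x_S+\z$ therefore satisfies
\[
\|\x^\circ-\x\|_2\le\sigma\sqrt{2/k},\qquad\|\y-\A\x^\circ\|_2\le\|\e\|_2+\sigma\sqrt{2/k}.
\]
Applying Lemma \ref{l:sparse} to $\x^\circ$ proves \eqref{e:main}. \ \ $\Box$

{\em Proof of Corollary \ref{c:lp}}. Let $C_*\ge1$ be the constant in \eqref{e:main} and put $K=C_*2^{1/p}$, so that $K^p\le2C_*$. Fix an integer $\beta>16C_*^2$ and use Theorem \ref{t:main} with $\beta k$ in place of $k$. If $\beta k>n$, use the identity matrix. Only the constant in \eqref{e:m} changes.

Every vector satisfies Stechkin's inequality
\begin{equation}\label{e:stechkin}
\sigma_j(\h)_1\le j^{1-\frac1p}\|\h\|_p ,
\end{equation}
because its entries after the $j$ largest are at most $j^{-1/p}\|\h\|_p$ in magnitude. Applied to the tail of $\x$, this gives $\sigma_{\beta k}(\x)_1\le k^{1-1/p}\sigma_k(\x)_p$. Hence
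\[
\|\x-\hat\x\|_2^p\le2C_*k^{\frac p2-1}\sigma_k(\x)_p^p+4C_*\epsilon^p,
\]
which is \eqref{e:2norm}. The support of $\hat\x$ and the $k$ largest entries of $\x$ occupy at most $3\beta k$ positions. By H\"older's inequality on these positions,
\[
\|\x-\hat\x\|_p^p\le(3\beta k)^{1-\frac p2}\|\x-\hat\x\|_2^p+\sigma_k(\x)_p^p,
\]
and \eqref{e:pnorm} follows. \ \ $\Box$

{\em Proof of Corollary \ref{c:min}}. Let $\A\h=0$ with $\h\neq0$. The signals $\h$ and $-\h$ produce the same data. Apply \eqref{e:main} to both with sparsity $\beta k$, let $\zeta\to0$, and use \eqref{e:stechkin}. This gives $\|\h\|_2\le K(\beta k)^{1/2-1/p}\|\h\|_p$. For $|S|\le k$ we obtain
\[
\|\h_S\|_p^p\le k^{1-\frac p2}\|\h\|_2^p\le2C_*\beta^{-1/2}\|\h\|_p^p<\tfrac12\|\h\|_p^p .
\]
If $\x$ is supported on $S$, then $\|\x+\h\|_p^p\ge\|\x\|_p^p-\|\h_S\|_p^p+\|\h_{S^c}\|_p^p>\|\x\|_p^p$. So $\x$ is the unique minimizer, and \eqref{e:main} bounds the error of the decoder. \ \ $\Box$

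\begin{remark}\label{r:bits}
The conditions imposed on $\xi_\alpha$, $\G_d$, $\G$ and $\B$ are inequalities between norms. With slightly larger constants they survive rounding of the entries to a number of bits polynomial in $L$ and $\log n$. Taking $D$ to be a square then makes $\A$ rational. Each iteration applies a rational affine map of polynomial size, and linear and convex quadratic programs can be solved exactly in polynomial time \cite{KozTK80}. So for fixed $p$ the decoder is also polynomial in the bit model.

If $\y=\A\x$ is rational and $\x$ is $k$-sparse, Cramer's rule bounds the nonzero entries of $\x$ from below. A tolerance of polynomial bit length then forces $\supp(\x)\subset\supp(\hat\x)$, and one linear system gives $\x$ exactly.
\end{remark}

\section{Summary and Future Work}\label{s:con}

For each fixed $p\in(0,1]$, the bounds \eqref{e:pnorm} and \eqref{e:2norm} can be achieved in polynomial time, with absolute constants, from $O(p^{-2}k+p\log^5(2/p)\,k\log(2n/k))$ measurements. Thus, when the matrix may be designed and $n/k$ is large, nearly all of the advantage of $l_p$-minimization over $l_1$-minimization is available to efficient algorithms.

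We do not know whether an efficient decoder can reach the exact order $k+pk\log(n/k)$, or whether the running time can be made polynomial in $1/p$. It is also open whether the matrix can be chosen with $\delta_{2k}$ bounded away from one in terms of $p$ alone.

\appendices

\section{Proof of Lemma \ref{l:poly}}\label{s:poly}

Covering estimates for polynomial images are known; see, e.g., \cite{ZhaK23}. We derive the form needed here from classical results.

Let $\mathcal C=P(\R^h)$. For each unit vector $\bu\in\mathcal C$, consider the half-space $\{\boldsymbol g:\langle\boldsymbol g,\bu\rangle>0\}$. Suppose that these half-spaces shatter $V\ge h$ points $\boldsymbol g_1,\dots,\boldsymbol g_V$. Then the $V$ polynomials $\theta\mapsto\langle\boldsymbol g_j,P(\theta)\rangle$ realize at least $2^V$ sign patterns. By Warren's theorem \cite{War68}, in the form given in \cite{GolJ95}, they realize at most $(8egV/h)^h$. So the family has Vapnik--Chervonenkis dimension at most $V_0=Ch\log(2g)$.

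The symmetric difference of the half-spaces of $\bu$ and $\bu'$ has Gaussian measure $\angle(\bu,\bu')/\pi\ge\|\bu-\bu'\|_2/\pi$. By Haussler's theorem \cite{Hau95}, a family of dimension at most $V_0$ contains at most $e(V_0+1)(2e/\rho)^{V_0}$ sets whose pairwise symmetric differences have measure at least $\rho$. Hence, for $0<\rho\le2$, the unit vectors of $\mathcal C$ can be covered by $(C/\rho)^{V_0}$ balls of radius $\rho$. Dudley's inequality \cite[Section 8.6]{FouR13} now gives
\[
\gw(\mathcal C)\le C\int_0^2\sqrt{V_0\log(C/\rho)}\,d\rho\le C\sqrt{V_0}.\qquad\Box
\]

\section{Proof of Lemma \ref{l:sig}}\label{s:sig}

Put $\eta=2^{-13\ell}$, $\theta=\eta/\sqrt T$ and $q(t)=\lfloor2t/3\rfloor+1$.

First we show that any $t\le T$ of the vectors have $q(t)$ singular values of size at least $\theta$. Write $B^j$ for the unit ball of $\R^j$. Since $B^j\times B^{r-j}\subset\sqrt2B^r$, a uniform point of $B^r$ lies within $\eta$ of a fixed subspace of dimension $j\le r/2$ with probability at most $2^{r/2}\eta^{r-j}\le(2\eta)^{r/2}$.

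Call a set of $t\le T$ words \emph{degenerate} if some $q(t)-1$ of its vectors span a subspace within $\eta$ of all the others. There are at least $t/3$ others. By independence, the probability that a degenerate set exists is at most
\[
\sum_{t\ge1}(2Q^\ell)^t(2\eta)^{rt/6}\le\sum_{t\ge1}2^{(1-r\ell)t}\le2^{2-r\ell}.
\]
Assume from now on that there is none.

Let $\Xi$ be the $r\times t$ matrix formed by $t\le T$ of the vectors, and write $q=q(t)$. It has rank at least $q$. Choose $q$ columns spanning the largest volume. Each is at distance more than $\eta$ from the span of the other $q-1$. Otherwise, by maximality, every column would be within $\eta$ of that span, and the set would be degenerate. Thus these $q$ columns have least singular value at least $\eta/\sqrt q\ge\theta$, and the $q$th singular value of $\Xi$ is at least $\theta$.

Next let $\Delta=\operatorname{diag}(a_1,\dots,a_t)$ with $|a_1|\ge\dots\ge|a_t|$. Let $W\subset\R^t$ be the span of the first $q$ right singular vectors of $\Xi$, and $P_W$ the orthogonal projection onto it. Every unit vector of $W$ is $\Xi^\top\z$ for some $\z$ with $\|\z\|_2\le1/\theta$. So, in the operator norm,
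\[
\|\Xi\Delta\Xi^\top\|\ge\theta^2\|P_W\Delta P_W\| .
\]
Consider the conditions $\h\in W$, $\Delta\h\in W$ and $\supp(\h)\subset\{1,\dots,q\}$. Together they impose at most $3(t-q)<t$ linear constraints, so some unit vector satisfies them all. For this vector, $\|P_W\Delta P_W\h\|_2=\|\Delta\h\|_2\ge|a_q|$. Therefore
\begin{equation}\label{e:rank}
\|\Xi\Delta\Xi^\top\|\ge\theta^2|a_{q(t)}| .
\end{equation}

Finally, let $(a_\alpha)$ be $T$-sparse. List its entries as $|a_1|\ge|a_2|\ge\cdots$, with $a_j=0$ for $j>T$, and put $N=\|\sum_\alpha a_\alpha\xi_\alpha\otimes\xi_\alpha\|_2$. Apply \eqref{e:rank} to the first $t$ terms and the triangle inequality to the rest. This gives
\[
\theta^2|a_{q(t)}|\le N+T|a_{t+1}|\qquad(1\le t\le T).
\]
For $1\le j\le T$, take $t=\min\{\lceil3j/2\rceil-1,T\}$. Then $q(t)\le j$ and $a_{t+1}=a_{\lceil3j/2\rceil}$, so
\[
|a_j|\le T\theta^{-2}\big(N+|a_{\lceil3j/2\rceil}|\big).
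\]
Starting from $j=1$, the index exceeds $T=4^\lambda$ after at most $4\lambda$ steps. Hence $|a_1|\le(2T\theta^{-2})^{4\lambda}N$, and
\[
\Big(\sum_\alpha a_\alpha^2\Big)^{1/2}\le\sqrt T\,|a_1|\le2^{\lambda+4\lambda(1+4\lambda+26\ell)}N\le\kappa_\ell N.\qquad\Box
\]

\end{document}
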